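\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{A Lottery Proof of Optimal Regulation for
Competitive Multi-armed Bandit Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When selfish agents share resources of unknown quality, a planner has to
keep them apart and also learn from what they report. Li and Duan model
this as an $N$-player $K$-arm competitive multi-armed bandit (CMAB) game.
Their main theorem says that their Combined Informational and
Side-Payment (CISP) mechanism lowers the price of anarchy (PoA) from
infinity to $1$, with the convergence time of the social optimum, stated
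as $\mathcal{O}(\frac{K}{N\eta^2}\ln\frac{K}{\delta})$. We obtain a short
proof by replacing the side payments with a lottery over the optimal arms.
Each player then expects a $1/N$ share of the social reward and gains
nothing by misleading the planner. The mechanism is truthful, individually
rational and budget balanced, and it reproduces the social optimum on
every sample path, so $\PoA=1$. The theorem cannot be proved exactly as
printed: we show that the CISP payments reward false reports, and that the
social optimum need not converge. We prove $\PoA=1$ for CISP itself when
false reports are excluded, and we implement the stated rate truthfully
with the uniform exploration policy from which it was derived.
\end{abstract}

\section{INTRODUCTION}
Radio nodes that share a spectrum learn the quality of a channel only by
using it, and they interfere when they pick the same one. A planner could
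spread them over the channels and pool their observations. But each node
cares about its own long-term reward, so it may ignore the planner or
misreport what it saw. Li and Duan \cite{LD} formalize this as the
competitive multi-armed bandit (CMAB) game.

Much work on multi-player bandits assumes cooperation (e.g., \cite{RSS}).
For selfish players, \cite{BP} obtains approximate equilibria without a
planner by rotating the players through the best arms and punishing
deviations. When arms are shared and their means are known, \cite{Xu}
bounds the price of anarchy (PoA) by $2$. More recently, \cite{BSM}
sustains collaboration among long-lived agents in a model with verifiable
rewards and no collisions.

In CMAB games rewards are private, and the PoA is infinite
\cite[Thm.~1]{LD}. The main theorem of Li and Duan \cite[Thm.~2]{LD} is
that their Combined Informational and Side-Payment (CISP) mechanism
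restores $\PoA=1$ and the convergence time of the social optimum. Their
argument, the only one we know, derives exploration thresholds for the
selfish and optimal policies, compares them, and then checks the
incentives of three groups of players \cite[Props.~1, 3, 5]{LD}.

We ask \emph{how little is needed to reach $\PoA=1$} and \emph{which
policy has the stated convergence rate}. Each question has an obstacle.
\begin{itemize}
\item \emph{Lies are invisible.} A fine stops a player from taking the
wrong arm, but a player can lie and then obey. A lie also changes later
recommendations, which makes its effect hard to price.
\item \emph{Discounted optimization may stop learning.} The rate in
\cite[App.~F]{LD} is computed for a planner that samples all arms equally
often. The optimal planner does not do so.
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item \emph{A short proof of $\PoA=1$:} We keep the fine of \cite{LD} and
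deal the arms by lottery. The fine gives obedience, the lottery gives
equal shares, and optimality gives truthfulness
(Theorem~\ref{thm:main}). No threshold or side payment is computed, and no
result of \cite{LD} is assumed.
\item \emph{A direct PoA analysis:} The infinite PoA of selfish play
follows from the first time slot alone (Theorem~\ref{thm:poa}).
\item \emph{Two corrections:} We do not prove \cite[Thm.~2]{LD} word for
word, because it is false in that form. CISP achieves $\PoA=1$ if false
reports are excluded, but it does not deter them
(Proposition~\ref{prop:cisp}). The rate holds for uniform exploration
(Proposition~\ref{prop:rate}), but fails for the social optimum
(Proposition~\ref{prop:stuck}).
\end{itemize}

The ideas we combine are known. Making each agent's objective proportional
to the social one is the team principle of Groves \cite{Groves}, extended
to dynamic problems by Athey and Segal \cite{AS}. McLennan \cite{McL} uses
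the fact that an optimal profile is an equilibrium when interests are
common. Among bandit papers, the closest to our lottery is the rotation in
\cite{BP}. The fine and the instance in Theorem~\ref{thm:poa} come from
\cite{LD}, and the sampling bound follows \cite{RSS,LD}. Incomplete
learning under discounting goes back to Rothschild \cite{Roth}.

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:policy}
studies the policies and the PoA. Section~\ref{sec:mech} presents the
mechanism and the main theorem. Section~\ref{sec:check} examines the
original claims, and Section~\ref{sec:end} concludes.

\section{SYSTEM MODEL AND PROBLEM FORMULATIONS}\label{sec:model}
There are $N$ players, $K>N$ arms, slots $t=1,2,\dots$, and a discount
factor $\rho\in(0,1)$. Pulls of arm $k$ give independent Bernoulli rewards
with unknown mean $\mu_k\in(0,1)$, and any two means differ by more than
$\eta>0$. In each slot every player chooses an arm. On each occupied arm,
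one uniformly chosen occupant pulls it, and privately sees and keeps the
reward. The other occupants get $0$. We write $R(t)$ for the total reward
in slot $t$.

\subsection{Reward Learning Model}
A \emph{record} $h$ lists, slot by slot, the arms pulled and their
rewards. Suppose it shows $c_k$ pulls and $s_k$ successes of arm $k$. An
agent with prior vector $\bm\theta\in[0,1]^K$ uses the estimate
\begin{equation}\label{eq:est}
\tilde\mu_k(h)=
\begin{cases}
s_k/c_k, & c_k>0,\\
\theta_k, & c_k=0.
\end{cases}
\end{equation}
As in \cite{LD}, the agent plans as if each pull succeeded with
probability equal to the current estimate, independently across arms.
Let $\E_{\bm\theta}$ denote expectation under this law. Two facts hold
under it.
\begin{itemize}
\item[(F1)] Estimates are martingales. A first pull gives an estimate with
mean $\theta_k$, and a later pull gives one with mean
$(s_k+s_k/c_k)/(c_k+1)=s_k/c_k$.
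\item[(F2)] An estimate of $0$ or $1$ never changes. In particular, an arm
pulled at most once so far repeats its first reward forever.
\end{itemize}
Player $n$ has a private prior $\bm\theta^n$ and applies \eqref{eq:est} to
all observations it knows, including any that the planner publishes. The
planner's prior is $\bm\theta$.

\subsection{Problem Formulations}
\textbf{Selfish policy.} Without regulation, a player chooses the arm that
maximizes its estimate divided by its forecast of the number of occupants,
plus $\rho$ times a continuation value \cite[(7)]{LD}. We use only that
forecasts lie in $[1,N]$ and continuation values lie in
$[0,\frac1{1-\rho}]$.

\textbf{Socially optimal policy.} A planner that sees the full record $h$
chooses an assignment $\pi^*(h)\in\{1,\dots,K\}^N$ attaining the maximum
in
\begin{equation}\label{eq:bellman}
V^*(h)=\max_{\bm a}\ \E_{\bm\theta}\big[R+\rho V^*(h')\mid h,\bm a\big],
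\end{equation}
where $R$ is the slot's total reward and $h'$ is the next record
\cite[(9)]{LD}. The right side is a $\rho$-contraction, so there is a
unique bounded solution $V^*$.

The vector $\bm\theta$ is left unspecified in \cite{LD}, and the PoA there
is not maximized over it. The optimistic choice $\bm\theta=\bm1$ will let
us handle arbitrary private priors. For this choice we break ties as
follows. In the first $\lceil K/N\rceil$ slots, $\pi^*$ tries the arms in
a fixed order, $N$ at a time. In the last of these slots, any spare
players take distinct tried arms with the highest estimates. This solves
\eqref{eq:bellman}: at these records every estimate is $0$ or $1$, so by
(F2) it is optimal to occupy any $N$ arms with the highest estimates.

\section{ANALYSIS OF POLICIES AND POA}\label{sec:policy}
Label the arms so that $\mu_1>\dots>\mu_K$, and put
$S=\mu_1+\dots+\mu_N$.

\subsection{Analysis of Uniform Exploration}
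A policy \emph{converges within $T$ slots} if it occupies arms
$1,\dots,N$ in every slot after $T$. For $\delta\in(0,1)$, let
\[
m=\Big\lceil\frac{2}{\eta^2}\ln\frac{2K}{\delta}\Big\rceil,
\qquad L=\Big\lceil\frac{Km}{N}\Big\rceil .
\]
The \emph{uniform exploration policy} $\pi^u$ cycles through the arms, $N$
at a time, for $L$ slots. It then stays forever on the $N$ arms with the
highest estimates at that moment.

\begin{proposition}\label{prop:rate}
With probability at least $1-\delta$, policy $\pi^u$ converges within
$L=\mathcal{O}(\frac{K}{N\eta^2}\ln\frac K\delta)$ slots.
\end{proposition}
Appendix~\ref{app:rate} derives this from Hoeffding's inequality.

\subsection{PoA Analysis}
Let $W^*$ and $W^{(s)}$ be the expectations of $\sum_t\rho^{t-1}R(t)$
under the optimal and selfish policies. As in \cite[App.~G]{LD}, they are
computed with the true means. The PoA is the supremum of $W^*/W^{(s)}$
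over the means, the private priors, $\rho$, $N$ and $K$.

\begin{theorem}\label{thm:poa}
Suppose that $\theta^n_1>N\theta^n_k$ for all $n$ and all $k\ne1$, and, as
in \cite{LD}, that the planner starts on arms $1,\dots,N$. Then
\begin{equation}\label{eq:poa}
\lim_{\rho\to0}\frac{W^*}{W^{(s)}}=\frac{S}{\mu_1}
=1+\frac{\sum_{k=2}^N\mu_k}{\mu_1},
\end{equation}
and hence $\PoA=\infty$. For any priors and any $\rho$, we have
$W^*/W^{(s)}\le S/\mu_1$ if selfish play always occupies arm $1$. Without
that condition, the tight bound is $S/\mu_K$.
\end{theorem}
Appendix~\ref{app:poa} contains the proof. For small $\rho$ only the first
slot matters, and in that slot everyone crowds onto one arm. The upper
bound in \cite{LD} tacitly takes this arm to be the best one.

\section{LOTTERY-AND-FINE MECHANISM}\label{sec:mech}
As in \cite{LD}, the planner sees which arms the players choose, but not
their rewards. A player \emph{obeys} if it takes its recommended arm, and
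\emph{complies} if it also reports truthfully. Its payoff is its
discounted reward plus discounted net transfers.

\begin{definition}\label{def:ic}
A mechanism is \emph{incentive compatible} if, after every history of
compliance and given that the others keep complying, compliance maximizes
each player $n$'s expected payoff under $\E_{\bm\theta^n}$ among all
strategies. It is \emph{individually rational} if this payoff is at least
the payoff $0$ of staying out. It is \emph{ex-post budget balanced} if the
planner's balance is never negative.
\end{definition}
Following \cite{LD}, we measure the PoA of a mechanism at its compliant
equilibrium. Algorithm~\ref{alg} is our mechanism.

\begin{algorithm}[t]
\caption{Lottery-and-fine mechanism}\label{alg}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} a policy $\pi$ and a fine $\Psi>\frac1{1-\rho}$.
\FOR{$t=1,2,\dots$}
\STATE \textbf{Reports.} If $t>1$, collect and publish each player's
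report, $0$ or $1$, of its last reward. For each arm occupied in slot
$t-1$, enter its occupants' largest report in the record $\hat h$.
\STATE \textbf{Lottery.} Shuffle the $N$ entries of $\pi(\hat h)$ by a
fresh uniform permutation, and recommend the $n$th entry to player $n$.
\STATE \textbf{Fine.} Charge $\Psi$ to each player that takes another arm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first lemma removes disobedience from consideration.

\begin{lemma}\label{lem:fine}
In any mechanism, suppose that compliance is never fined, and that a
player's payoff per slot, apart from fines, lies in a fixed interval of
length $B$. If $\Psi>B/(1-\rho)$, then every strategy is weakly improved
by one that is never fined, whatever the player believes.
\end{lemma}

The second lemma aligns each player with the group.

\begin{lemma}\label{lem:share}
In Algorithm~\ref{alg}, if all players obey, then whatever they report,
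player $n$'s expected reward in slot $t$ is $\E_{\bm\theta^n}[R(t)]/N$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Together they say
that a player can gain only by raising the social reward. This leads to
the main theorem.

\begin{theorem}\label{thm:main}
Take any $N<K$, any means and any $\rho$, and run Algorithm~\ref{alg} in
one of the following settings:
\begin{itemize}
\item[(i)] $\pi=\pi^*$ with $\bm\theta=\bm1$, and arbitrary private
priors;
\item[(ii)] $\pi=\pi^*$ with any $\bm\theta$ that the players share;
\item[(iii)] $\pi=\pi^u$, and arbitrary private priors.
\end{itemize}
The mechanism is incentive compatible, individually rational and ex-post
budget balanced. On every sample path, compliant play occupies the same
arms and earns the same total reward as $\pi$ in every slot.

Hence in (i) and (ii), $\PoA=1$ and the convergence time equals that of
the social optimum. In (iii), play converges within
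$\mathcal{O}(\frac{K}{N\eta^2}\ln\frac K\delta)$ slots with probability at
least $1-\delta$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. We never need to compute the
effect of a lie: a planner that is fed false reports merely runs some
other policy, and that policy is no better. For other combinations of
priors, the proof still gives truthfulness under $\pi^*$ once the disputed
arms have been tried. We do not claim it before then.

One may also take unregulated play as the outside option. In (ii), and in
(i) once all arms are tried, compliance is worth $V^*(h)/N$. Unregulated
values $u_1,\dots,u_N$ sum to at most $V^*(h)$, so no player prefers
symmetric unregulated play. If that play is asymmetric, one-off transfers
$u_n-\frac1N\sum_l u_l$ sum to zero and give player $n$ at least $u_n$. At
the start of (i), no budget-balanced implementation of $\pi^*$ can promise
this. Players who are sure that only the last arm in the order pays, and
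that it always pays, expect a total of at most $\frac{\rho}{1-\rho}$ from
$\pi^*$, against $\frac1{1-\rho}$ from crowding onto that arm.

\section{VERIFICATION OF THE ORIGINAL CLAIMS}\label{sec:check}
This section explains why Theorem~\ref{thm:main} differs from
\cite[Thm.~2]{LD}. It is not needed for our proof.

In CISP \cite[Alg.~3]{LD}, players report their own estimates, pull counts
and preferred arms, and the planner computes an optimal set of $N$ arms.
Players who prefer an arm outside the set are sent to vacant arms in it.
Suppose that $d\ge2$ players prefer the same arm in the set, and that $x$
is their highest reported estimate of it. A player who reported $x$ stays
and pays $(d-1)x/d$. Each of the others is sent to a vacant arm of the set
and receives $x/d-y$, where $y$ is its reported estimate of that arm.
Disobedience is fined $\Psi$, and the fine goes to the injured player. The
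argument in \cite{LD} treats this fine as deterring false reports as well.

\begin{proposition}\label{prop:cisp}
Let $\Psi>3/(1-\rho)$. If false reports are impossible, or are detected
and fined, then for all priors CISP is incentive compatible, individually
rational and ex-post budget balanced, and it reproduces $\pi^*$, so
$\PoA=1$. If only disobedience is fined, then CISP is not incentive
compatible for any $\Psi$, even with a common prior.
\end{proposition}
Appendix~\ref{app:cisp} contains the proof. In the counterexample, a
player raises its subsidy by understating $y$ and then obeys.

\begin{proposition}\label{prop:stuck}
Let $K=N+1$ and $\bm\theta\in(0,1]^K$. For every $\rho$, with probability
at least $(1-\mu_1)\mu_2\cdots\mu_K$, policy $\pi^*$ pulls the best arm at
most once and so never converges.
\end{proposition}
Appendix~\ref{app:stuck} contains the proof. For means
$(\frac34,\frac12,\frac14)$ the bound is $\frac1{32}$, so the rate claimed
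for $\pi^*$ in \cite[Prop.~4, Thm.~2]{LD} fails for every
$\delta<\frac1{32}$. Patient players can still nearly have both
guarantees. By Proposition~\ref{prop:rate}, $\pi^u$ earns at least
$(1-\delta)\rho^LS/(1-\rho)\ge(1-\delta)\rho^LW^*$, and the factor tends
to $1-\delta$ as $\rho\to1$.

\section{CONCLUSION}\label{sec:end}
A fine and a lottery turn a CMAB game into a team problem, in which
truthful reporting follows from the optimality of the planner's policy.
This gives $\PoA=1$, with no money changing hands in equilibrium. The same
mechanism gives the $\mathcal{O}(\frac{K}{N\eta^2}\ln\frac K\delta)$ rate
when it runs uniform exploration. The argument relies on an arm being
equally good for every player, so player-specific rewards would need
another idea.

\appendices

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Hoeffding's inequality \cite{Hoef} states that the average of $c$
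independent $[0,1]$-valued variables differs from its mean by at least
$\epsilon$ with probability at most $2e^{-2c\epsilon^2}$. After $L$ slots,
each arm has a fixed number $c\ge m$ of samples. So, except with
probability at most $2Ke^{-m\eta^2/2}\le\delta$, all estimates are within
$\eta/2$ of the means and the arms are ranked correctly. Each ceiling at
most doubles its argument, so $L\le\frac{8K}{N\eta^2}\ln\frac{2K}\delta$.
\qed

\section{Proof of Theorem~\ref{thm:poa}}\label{app:poa}
Fix an arm $j$, and let $\theta^n_j>N\theta^n_k$ for all $n$ and all
$k\ne j$. In slot $1$, player $n$ values arm $j$ at no less than
$\theta^n_j/N$, and arm $k$ at no more than
$\theta^n_k+\frac\rho{1-\rho}$. For small $\rho$, everyone therefore takes
arm $j$. Under any policy, later slots contribute at most
$\frac{N\rho}{1-\rho}$. Thus $W^{(s)}\to\mu_j$ and $W^*\to S$ as
$\rho\to0$. Taking $j=1$ gives \eqref{eq:poa}, which exceeds $N/2$ when
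all means exceed $1/2$. So the PoA is infinite.

No policy has expected reward above $S$ in a slot. Selfish play has
expected reward at least $\mu_1$ if arm $1$ is occupied, and at least
$\mu_K$ in any case. This gives both upper bounds, and $j=K$ shows that
the second is tight. \qed

\section{Proofs of Lemmas~\ref{lem:fine} and~\ref{lem:share}}
\label{app:lemmas}
\emph{Lemma~\ref{lem:fine}.} Change the strategy so that it complies from
the moment it would first incur a fine. Discounted to that slot, this
saves at least $\Psi$ and loses at most $B/(1-\rho)<\Psi$, on every sample
path. \qed

\emph{Lemma~\ref{lem:share}.} Condition on everything before the lottery
of slot $t$. The lottery and the collision rule treat all players alike,
and the law of an arm's reward does not depend on who pulls it. So the $N$
players' rewards have the same conditional mean under $\E_{\bm\theta^n}$,
and they sum to $R(t)$. \qed

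\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Under compliance, $\hat h$ is the true record, and shuffling does not
change the occupied arms. Play therefore reproduces $\pi$ slot by slot,
which gives the claims on PoA and, with Proposition~\ref{prop:rate}, on
convergence. The planner never pays, and a compliant player collects
nonnegative rewards and pays nothing. This gives budget balance and
individual rationality.

For incentive compatibility, fix player $n$ and a history of compliance.
By Lemma~\ref{lem:fine} with $B=1$, we may assume that the player always
obeys, so that its only decisions are reports. Condition on the true
record $h$ at its next report. An inequality that holds for every $h$ also
holds after averaging over the entries the player has not yet seen. By
Lemma~\ref{lem:share}, it suffices to show that truthful reports maximize
the expected discounted total reward from $h$ under $\E_{\bm\theta^n}$.

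\emph{Setting (ii), and setting (i) once all arms are tried.} By
\eqref{eq:est}, $\E_{\bm\theta^n}$ and $\E_{\bm\theta}$ agree from $h$ on.
Let $h_t$ be the true record before slot $t$. Whatever assignment the
reports produce, \eqref{eq:bellman} gives
\[
\E_{\bm\theta}\big[R(t)+\rho V^*(h_{t+1})\mid\text{past}\big]\le V^*(h_t),
\]
with equality if all reports are true. Iterate this inequality. As $V^*$
is bounded, any reports yield at most $V^*(h)$, and true reports yield
exactly $V^*(h)$.

\emph{Setting (i) while some arm is untried.} No arm has been pulled
twice. By (F2), under $\E_{\bm\theta^n}$ each arm $k$ pays a constant
$x_k\in\{0,1\}$. Fix these constants. Reports do not affect the slot in
which an arm is first tried. With true reports, the spare players of slot
$\lceil K/N\rceil$ take the best tried arms, and each later slot yields
the largest possible total, $\min\{N,\sum_kx_k\}$. So no other reports do
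better in any slot.

\emph{Setting (iii).} Reports affect only the set $A$ of $N$ arms kept
after slot $L$. Let $g$ be the true record of the first $L$ slots. Its
estimates do not depend on the prior, since every arm has been tried.
Given $g$, by (F1) each later slot has expected total reward
$\sum_{k\in A}\tilde\mu_k(g)$. True reports select a set $A$ that
maximizes this sum. \qed

\section{Proof of Proposition~\ref{prop:cisp}}\label{app:cisp}
We first check that \eqref{eq:bellman} has a maximizer with $N$ distinct
arms, as CISP requires. Under $\E_{\bm\theta}$, the future rewards of the
arms are independent P\'olya urn sequences (possibly constant), and each
is exchangeable. Move a colliding player to an idle arm for one slot and
ignore what it sees. This adds a nonnegative reward and leaves the law of
the other arm rewards unchanged. Repeating it removes all collisions from
an optimal assignment.

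\emph{False reports excluded.} Rewards lie in $[0,1]$ and side payments in
$[-1,1]$. Lemma~\ref{lem:fine} with $B=3$ makes compliance optimal, and
compliant play occupies the optimal set in every slot. The $d-1$ subsidies
are each at most $x/d$, so the charge $(d-1)x/d$ covers them. By its own
estimates, each of the $d$ players expects $x/d\ge0$, and all other
players have no transfers.

\emph{Only disobedience fined.} Let $N=2$, $K=3$ and $\rho=0.01$, and let
every prior be $(0.9,0.2,0.1)$. Continuation terms change a player's
comparison of arms by at most $\frac1{99}$, and the planner's by at most
$\frac2{99}$. In slot $1$ both players prefer arm $1$. Call the one who
keeps it player $1$. With positive probability, the first five rewards are
$1,1,1,1,1$ on arm $1$ and $1,0,0,0,1$ on arm $2$.

Along this history the planner's estimates of arms $1$ and $2$ exceed that
of arm $3$ by at least $0.1$, so it selects $\{1,2\}$. From slot $2$ on,
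player $1$ has estimates $(1,0.2,0.1)$. It prefers arm $1$ and outranks
player $2$ there, so player $2$ is always on arm $2$.

In slot $6$, player $2$ has estimates $(0.9,0.4,0.1)$. It prefers arm $1$
because $0.9/2-0.4>\frac1{99}$, and it is paid $\frac12-0.4=0.1$ to take
arm $2$. Suppose it reports its fifth reward as $0$, which lowers its
reported estimate to $0.2$. The planner still selects $\{1,2\}$, and the
payment becomes $0.3$. The player keeps obeying and is never fined. It
gains $0.2$ at once and loses at most $\frac{3\rho}{1-\rho}=\frac3{99}$
afterwards. \qed

\section{Proof of Proposition~\ref{prop:stuck}}\label{app:stuck}
Draw each arm's sequence of rewards in advance. With the stated
probability, the first reward is $0$ for arm $1$ and $1$ for every other
arm. On this event, the estimates of arms $2,\dots,K$ are always positive,
and that of arm $1$ is $0$ after its first pull.

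Take any record $h$ with such estimates, and let
$Q=\sum_{k\ge2}\tilde\mu_k(h)$. By (F1), no policy has expected reward
above $Q$ in any future slot under $\E_{\bm\theta}$, and staying on the
$N$ arms $2,\dots,K$ attains $Q$ in every slot. An assignment that uses
arm $1$ omits one of these arms, so it yields less than $Q$ in the current
slot and is not optimal. Hence $\pi^*$ never returns to arm $1$. \qed

\end{document}
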